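# Sharp rates of consistency for the multivariate test of association based on ranks of distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how weak an association between two random vectors can be and still be detected by the test of Heller, Heller and Gorfine. Their consistency theorem concerns a fixed alternative whose joint density is continuous at a point of dependence. We prove a finite-sample power bound that needs only locally regular marginals, so the joint distribution may be singular. With $d$ continuous coordinates and any norms, the test uniformly detects dependence whose local Wasserstein size is of larger order than $N^{-1/(2d)}\log N$. This exponent is sharp for maximum norms. For Euclidean norms and joint densities bounded below, the rate improves to $N^{-1/(d+2)}$, and no norms give a better exponent. We also find the rates for smooth densities and, for a class of alternatives, a necessary and sufficient condition for consistency.

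## 1 Introduction

Tests of independence between random vectors are often applied to associations that are weak, or that vary on a fine scale. Consistency alone does not say how many observations such an association requires. Nor does it say whether the choice of distance matters.

Let $Z=(X,Y)$ have law $P$, where $X\in\mathbb R^p$ and $Y\in\mathbb R^q$, and let $Q$ be the product of the marginal laws. From independent copies $Z_1,\ldots,Z_N$ we test
$$H_0:P=Q\qquad\text{against}\qquad H_1:P\ne Q.$$
Heller, Heller and Gorfine (2013) introduced a permutation test based on ranks of distances, which we call the HHG test. They proved it consistent for discrete vectors, and for continuous or mixed vectors with a density that is continuous at a point of dependence.

Our aim is to replace that theorem by a finite-sample bound that is uniform over alternatives and needs no joint density. The bound is expressed in a standard distance between $P$ and $Q$. We also construct alternatives showing that the exponents are sharp, and that they depend on the norms.

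The closest later work treats the HHG statistic as a weighted version of the ball covariance of Pan et al. (2020). Such functionals have been shown to characterize independence under discreteness or continuous-density conditions (Wang et al., 2024; Zhou and Müller, 2025), or under conditions that include $Q\ll P$ (Chen and Dubey, 2024). The last two papers also study shrinking alternatives, as do Banerjee and Ghosh (2022) for two samples. They use bounded weights and measure separation by the population value of the statistic itself. This leaves open how large that value is for a given departure from independence. For the energy distance, Gerber et al. (2023) answer the analogous question by Fourier analysis. Here there is a further difficulty, because the centres and radii of the balls are drawn from $P$, which may be singular. For singular laws even Hoeffding's related coefficient can vanish under dependence (Yanagimoto, 1970).

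## 2 The rate of consistency of the test

Fix norms on $\mathbb R^p$ and $\mathbb R^q$, both written $\|\cdot\|$, and put $|z|=\max(\|x\|,\|y\|)$ for $z=(x,y)$. Two points determine a product of balls,
$$R(z,z')=\{(x'',y''):\ \|x''-x\|\le\|x'-x\|,\ \|y''-y\|\le\|y'-y\|\}.$$
For $i\ne j$, classify the other $n=N-2$ observations by membership of the two balls of $R(Z_i,Z_j)$. This gives a $2\times2$ table $(A_{kl})$, in which $A_{11}$ counts the points of $R(Z_i,Z_j)$. The HHG statistic is
$$T=\sum_{i\ne j}S(i,j),\qquad S(i,j)=\frac{n\,(nA_{11}-A_{1\cdot}A_{\cdot1})^2}{A_{1\cdot}A_{2\cdot}A_{\cdot1}A_{\cdot2}},$$
with $S(i,j)=0$ if a margin vanishes. The $p$-value $\hat p_N$ is the proportion of permutations of the $Y$ sample that give a statistic of at least $T$. The power at level $\alpha$ is at least $1-E(\hat p_N)/\alpha$. We call the test *consistent along* a sequence of laws $P_N$ if its power tends to one at every level.

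To motivate the result, let $a$ and $b$ be the marginal probabilities of the two balls of $R=R(z,z')$, and define
$$\kappa(z,z')=\frac{\{P(R)-ab\}^2}{ab}\in[0,1],\qquad \Delta=\iint\kappa\,dP\,dP,$$
with $0/0=0$. We shall see that the test rejects when $N\Delta$ is large. Suppose that, in $d$ dimensions, $P$ differs from $Q$ by a fixed proportion on cells of side $h$. A fraction $h^d$ of the pairs lie in a common cell, and these have $\kappa$ of order $h^d$. This suggests $\Delta\gtrsim h^{2d}$. The main task is to show that $P$ cannot hide its dependence by avoiding the centres and radii that would reveal it.

Let $\mathcal X\subseteq\mathbb R^p$ and $\mathcal Y\subseteq\mathbb R^q$ be affine subspaces of dimensions $p_0$ and $q_0$, with $d=p_0+q_0\ge1$. For continuous vectors these are the whole spaces. Otherwise they are obtained by fixing the discrete coordinates. Fix bounded, relatively open convex sets $U\subseteq\mathcal X$ and $V\subseteq\mathcal Y$, a compact set $K\subset U\times V$, and $L\ge1$. We say that $P$ is *regular* if:

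- (a) on $U$ and $V$ the marginal laws have densities between $1/L$ and $L$, with respect to Lebesgue measure on $\mathcal X$ and $\mathcal Y$ (counting measure in dimension zero);
- (b) if $0<p_0<p$, then $\Pr\{0<\operatorname{dist}(X,\mathcal X)<1/L\}=0$, and likewise for $Y$;
- (c) $P(K)\ge1/L$.

Only (c) concerns the joint law. We measure dependence by the local Wasserstein distance
$$w(P)=\sup\Big\{\int_K f\,d(P-Q):\ f\text{ is 1-Lipschitz on }\mathcal X\times\mathcal Y\text{ and vanishes outside }K\Big\}.$$

**Theorem 2.1.** *Let $P$ be regular and $N\ge4$. Put $D=d+2$ if both norms are Euclidean, and $D=2d$ otherwise. The following bounds hold with a constant $C$ that depends only on the norms, on $U,V,K,L$, and in case 3 on $s$.*

1. *With no further assumption,*
$$E(\hat p_N)\le\frac CN\left[\frac{\log\{2+1/w(P)\}}{w(P)}\right]^{2d}.$$
2. *If $p_0,q_0\ge1$ and $P\ge Q/L$ on $U\times V$, then*
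$$E(\hat p_N)\le\frac{C}{N\,w(P)^{D}}.$$
3. *Suppose $p_0,q_0\ge1$, and that on $U\times V$ the measure $P-Q$ has a density $g$ whose Hölder norm of order $s>0$ is at most $L$. With $\varepsilon(P)=\|g\|_{L^2(K)}$,*
$$E(\hat p_N)\le\frac{C}{N\,\varepsilon(P)^{2+D/s}}.$$

Case 1 is proved in the Appendix, and the other cases in the Supplementary Material.

The alternatives treated by Heller et al. (2013) are covered. Their proof starts from a neighbourhood on which the joint density is continuous and exceeds the product of the marginal densities by a positive constant. On a smaller product neighbourhood the joint density is bounded above and below. Integrating it bounds both marginal densities below, and the inequality then bounds them above. Thus $P$ is regular and $w(P)>0$. If both vectors are discrete, Lemma A.1 applies directly, because $\Delta\ge P\{z\}^2(P\{z\}-Q\{z\})^2$ for every atom $z$.

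### 2.1 Sharpness

Below these rates, apart from logarithms, the test can have no asymptotic power at all.

**Theorem 2.2.** *Let $U=(0,1)^p$, $V=(0,1)^q$, $d=p+q$ and $K=[1/4,3/4]^d$. Fix $s>0$ and a sufficiently large $L$. Suppose that either*

1. *both norms are maximum norms, $D'=2d$ and $j=2$; or*
2. *the norms are arbitrary, $D'=d+2$ and $j=I(p=1)+I(q=1)$.*

*If $N(\log N)^j\delta_N^{D'}\to0$, there are laws $P_N$ with uniform marginals, as in case 2 of Theorem 2.1, such that $w(P_N)\ge\delta_N$ for large $N$ and the power at every level $\alpha$ tends to $\alpha$. If $N(\log N)^j\delta_N^{2+D'/s}\to0$, the same holds for laws as in case 3 with $\varepsilon(P_N)\ge\delta_N$.*

Table 1 collects the rates. For $p=q=1$ all norms give the same test, and the last column applies.

**Table 1.** Separation rates for $p,q\ge2$. A dagger means up to a power of $\log N$. The two entries without a dagger are exact in order.

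| Alternatives | Distance | Euclidean norms | Maximum norms |
|---|---|---|---|
| All regular laws | $w$ | between $N^{-1/(d+2)}$ and $N^{-1/(2d)}$ † | $N^{-1/(2d)}$ † |
| $P\ge Q/L$ | $w$ | $N^{-1/(d+2)}$ | $N^{-1/(2d)}$ † |
| Hölder of order $s$ | $\varepsilon$ | $N^{-s/(2s+d+2)}$ | $N^{-s/(2s+2d)}$ † |

These are worst-case rates. Under stronger assumptions, we can identify exactly the sequences that the test detects. Up to a constant, the squared distance covariance of Székely et al. (2007) is
$$\mathcal V^2(P)=\iint\frac{|\hat P(\xi,\zeta)-\hat Q(\xi,\zeta)|^2}{\|\xi\|^{p+1}\|\zeta\|^{q+1}}\,d\xi\,d\zeta,$$
where $\hat P$ and $\hat Q$ are Fourier transforms and the norms are Euclidean.

**Theorem 2.3.** *Let the norms be Euclidean, with $p_0=p\ge2$ and $q_0=q\ge2$. Let $P_N=g_NQ$ have fixed marginals that are carried by $U$ and $V$ and satisfy (a). Suppose that $1/L\le g_N\le L$, and that $g_N=1$ outside $K$. Then the test is consistent along $P_N$ if and only if $N\mathcal V^2(P_N)\to\infty$. If $N\mathcal V^2(P_N)\to0$, its power at every level $\alpha$ tends to $\alpha$.*

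Both theorems are proved in the Supplementary Material.

## 3 An example

Let $X$ be uniform on $(0,1)$, and let $Y$ be the fractional part of $mX$ for a positive integer $m$. Both marginals are uniform. The joint law lies on $m$ segments, so it has neither atoms nor a density. It is regular with $K=[1/8,7/8]^2$ and $L=2$, for every $m$.

The $t$-neighbourhood of the segments has area $O(mt)$ in the unit square. Hence the function $-\min\{\operatorname{dist}(z,\operatorname{supp}P),\operatorname{dist}(z,K^c)\}$ shows that $w(P)\ge c/m$. By Theorem 2.1, the test remains consistent when the number of oscillations grows with the sample size, provided that $m=o(N^{1/4}/\log N)$.

## 4 Final remarks

In the last two rows of Table 1, Euclidean norms have the best exponent among all norms and maximum norms have the worst. Even the Euclidean rate for smooth densities is slower than the rate $N^{-2s/(4s+d)}$ that kernel tests with a tuned bandwidth attain over Sobolev balls (Albert et al., 2022).

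Two gaps remain. We have not determined the powers of the logarithms, nor the Euclidean exponent over all regular laws when $d>2$. In addition, the dimensions are fixed throughout, and the constants in cases 1 and 3 are not explicit, because Lemma A.3 uses compactness.

## Appendix

We prove case 1 of Theorem 2.1. Write $\sigma=P-Q$. The positive constants $c$ and $C$ may change from line to line.

The first lemma reduces the problem to a lower bound on $\Delta$. Banerjee and Ghosh (2022) prove a two-sample analogue for an unweighted statistic.

**Lemma A.1.** *For every law $P$ and $N\ge4$, $E(\hat p_N)\le C/(N\Delta)$, where $C$ is absolute.*

*Proof.* Fix the data and permute the $Y$ sample at random. Given the images of $i$ and $j$, the margins are fixed and $A_{11}$ is hypergeometric. So $S(i,j)$ has mean $n/(n-1)$ or $0$, and Markov's inequality gives $\hat p_N\le2N(N-1)/T$.

Now condition on $Z_i,Z_j$, and suppose $\kappa=\kappa(Z_i,Z_j)>0$. Put $\delta=|\sigma(R)|$ and $m=\max(\delta,ab)$. Then $P(R)\le2m$ and $m\le\min(a,b)$. Call the pair *good* if
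$$\Big|\frac{A_{11}}n-P(R)\Big|\le\frac\delta4,\qquad\Big|\frac{A_{1\cdot}}{na}-1\Big|\le\frac{\delta}{12m},\qquad\Big|\frac{A_{\cdot1}}{nb}-1\Big|\le\frac{\delta}{12m},$$
and *bad* otherwise. For a good pair, $|A_{11}/n-A_{1\cdot}A_{\cdot1}/n^2|\ge\delta/2$ and $A_{1\cdot}A_{\cdot1}/n^2\le2ab$. Hence $S(i,j)\ge n\kappa/8$.

By Bernstein's inequality, the pair is bad with conditional probability at most $6\exp(-cn\delta^2/m)$. The product of this probability with $\kappa$ is at most $C/n$ if $m=ab$. If $m=\delta$, it is at most
$$C\min\{1,(n^2ab)^{-1}\}\le C\min\{1,(na)^{-2}\}+C\min\{1,(nb)^{-2}\}.$$
Given $X_i$, the variable $a$ is the distribution function of $\|X_j-X_i\|$ evaluated at that variable. Thus $\Pr(a\le t)\le t$, and similarly for $b$. It follows that $E\{\kappa I(\text{bad})\}\le C/n$.

The average of $\kappa(Z_i,Z_j)$ over pairs is a $U$-statistic with mean $\Delta$. Its variance is at most $2\Delta/N$, since $0\le\kappa\le1$. So, outside an event of probability at most $C/(N\Delta)$, this average is at least $\Delta/2$ and the bad pairs contribute at most $\Delta/4$ to it. Then $T\ge N(N-1)n\Delta/32$ and $\hat p_N\le64/(n\Delta)$. ∎

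From now on we restrict all measures to $\mathcal X\times\mathcal Y$, identified with $\mathbb R^d$. Let $B(z,t)$ be the closed ball for $|\cdot|$. In a factor of dimension zero, every ball is the single point, and a "unit vector" means $0$. We scale Lebesgue measure so that the unit ball of each factor has volume one, which only changes $L$. We may replace $K$ by its convex hull.

Choose $r_0<1/L$ so that the closed $jr_0$-neighbourhoods $K_j$ of $K$ lie in $U\times V$ for $j\le4$. Let $z\in K_3$ and $|z-z'|\le t\le r_0$. By (b), the restriction does not change the probabilities of $R(z,z')$ or of its two balls. No such condition is needed in a factor of dimension zero, where the radius is zero. By (a), $ab\le L^2t^d$. Therefore
$$\iint_{z\in K_3,\ |z-z'|\le t}\sigma\{R(z,z')\}^2\,dP\,dP\le L^2t^d\Delta\qquad(t\le r_0).\tag{A.1}$$

The next lemma is a Ramsey argument of the kind introduced by Erdős and Szekeres (1935).

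**Lemma A.2.** *Every finite measure $\lambda$ on $\mathbb R^d$ satisfies $\iint\lambda\{R(z,z')\}\,d\lambda\,d\lambda\ge c\,\lambda(\mathbb R^d)^3$.*

*Proof.* Partition the unit sphere of each factor into finitely many sets of diameter at most one. Classify vectors by the set containing their direction, with a separate class for zero. If $u$ and $v$ are in the same class, then $\|u+v\|\ge\|u\|$. Indeed, for nonzero vectors with directions $\bar u,\bar v$,
$$u+v=(\|u\|+\|v\|)\bar u+\|v\|(\bar v-\bar u).$$

Given points $z_1,\ldots,z_M$, colour the pair $i<j$ by the classes of $x_j-x_i$ and $y_j-y_i$. By Ramsey's theorem, for some $M$ depending only on the norms, there are always $i<k<j$ such that $(i,k)$ and $(k,j)$ have the same colour. Then $z_k\in R(z_i,z_j)$. For independent points drawn from the normalized measure, the union bound gives $\Pr\{z_3\in R(z_1,z_2)\}\ge M^{-3}$. ∎

We next show that a region of very small $P$-mass forces a discrepancy nearby. We prove this at one scale by compactness and then iterate over scales, a method familiar from regularity theory (Avellaneda and Lin, 1987).

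**Lemma A.3.** *For $0<\gamma\le2^{-d-1}L^{-2}$ there is $\eta>0$ with the following property. Let $\lambda,\lambda'$ be finite measures, where $\lambda'$ has a density between $L^{-2}$ and $L^2$ on $B(0,30)$. If*
$$\lambda\{B(0,1)\}\ge\gamma,\qquad\iint_{B(0,10)^2}\{\lambda(R)-\lambda'(R)\}^2\,d\lambda\,d\lambda\le\eta,$$
*where $R=R(z,z')$, then $\lambda\{B(0,1/2)\}\ge\gamma$.*

*Proof.* Otherwise there are counterexamples $\lambda_m,\lambda_m'$ with $\eta_m\to0$. Let $G\subseteq B(0,10)$ be a Borel set of diameter at most $t$. Lemma A.2 for the restriction of $\lambda_m$ to $G$, and the Cauchy–Schwarz inequality, give
$$c\lambda_m(G)^3\le L^2t^d\lambda_m(G)^2+\eta_m^{1/2}\lambda_m(G).$$
Thus $\limsup\lambda_m(G)\le Ct^d$. Along a subsequence, the restrictions to $B(0,10)$ therefore converge weakly to measures $\lambda,\lambda'$ with bounded densities $g,g'$, where $g'\ge L^{-2}$.

Boundaries of products of balls are Lebesgue null. Hence $\lambda_m(R)$ and $\lambda_m'(R)$ converge, uniformly in $z,z'\in B(0,3)$, to the continuous functions $\lambda(R)$ and $\lambda'(R)$. It follows that
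$$\lambda\{R(z,z')\}=\lambda'\{R(z,z')\}\qquad(z,z'\in\operatorname{supp}\lambda;\ |z|,|z'|<3).\tag{A.2}$$
Also $\lambda\{B(0,1)\}\ge\gamma\ge\lambda\{B(0,1/2)\}$.

Let $z$, with $|z|<3$, be a Lebesgue point of $g$ and $g'$ at which $g(z)>0$. Let $e=(e_1,e_2)$ be a pair of unit vectors. For all small $t$, the ball $B(z+te,t/2)$ contains a point $z'$ of $\operatorname{supp}\lambda$, and
$$B(z,t/2)\subseteq R(z,z')\subseteq B(z,3t/2).$$
Letting $t\to0$ in (A.2) gives $g(z)=g'(z)$. Thus $g\le g'$ almost everywhere on $B(0,3)$. Consequently $g=g'$ almost everywhere on each set $R(z,z')$ in (A.2) that lies in $B(0,3)$.

Choose such a Lebesgue point $z$ in $B(0,1)$. Then $g=g'$ almost everywhere on $B(z,t)$ for small $t$. If this holds for some $t\le1/2$, then $z\pm te\in\operatorname{supp}\lambda$ for every $e$. So $g=g'$ almost everywhere on
$$R(z+te,z-te)=B(z+te,2t)\subseteq B(0,5/2).$$
As $e$ varies, the interiors of these sets cover the interior of $B(z,3t)$. Iterating from $t=3^{-k}/2$, we obtain $g=g'$ almost everywhere on $B(z,3/2)\supseteq B(0,1/2)$. Then $\lambda\{B(0,1/2)\}\ge2^{-d}L^{-2}\ge2\gamma$, a contradiction. ∎

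Put $t_0=r_0/30$ and $\mathcal T=\{2^{-j}t_0:j\ge0\}$. By (c) and a finite covering of $K$, there is a constant $0<\gamma\le2^{-d-1}L^{-2}$, not depending on $P$, such that $P\{B(z,t_0)\}\ge\gamma t_0^d$ for some $z\in K$. Call $z$ *$t$-full* if $P\{B(z,t)\}\ge\gamma t^d$.

**Lemma A.4.** *There is $c_0>0$ such that, if $\Delta\le c_0$, every point of $K_2$ is $t_0$-full. Moreover, for $t\in\mathcal T$, the points of $K_2$ that are not $t$-full have volume at most $C\Delta t^{-2d}$.*

*Proof.* For $z\in K_2$ and $t\le t_0$, put
$$J_t(z)=t^{-4d}\iint_{B(z,10t)^2}\sigma(R)^2\,dP\,dP.$$
By (A.1), $J_t(z)\le C\Delta t^{-3d}$ and $\int_{K_2}J_t\,dz\le C\Delta t^{-2d}$. Apply Lemma A.3 to $t^{-d}P(z+t\,\cdot)$ and $t^{-d}Q(z+t\,\cdot)$. If $z$ is $t$-full and $J_t(z)\le\eta$, it gives $P\{B(z,t/2)\}\ge\gamma t^d$. Then $z$ is $(t/2)$-full, and every point of $B(z,t/2)$ is $t$-full.

For small $c_0$ we have $J_{t_0}\le\eta$ throughout $K_2$. Since $K_2$ is convex and contains a $t_0$-full point, all its points are $t_0$-full. In passing from $t$ to $t/2$, fullness is lost only where $J_t>\eta$, on a set of volume at most $C\Delta t^{-2d}$. Summing the geometric series finishes the proof. ∎

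We can now pass from balls drawn from $P$ to balls with uniformly distributed centres and radii. For $r=(r_1,r_2)$, let $R_r(z)$ be the product of the balls of radii $r_1$ and $r_2$ around $x$ and $y$. Let $\varphi(x,y)$ be the probability density proportional to
$$\min\{1,(2-\|x\|)_+\}\,\min\{1,(2-\|y\|)_+\},$$
and put $\varphi_\rho=\rho^{-d}\varphi(\cdot/\rho)$. Up to a constant factor, $\sigma*\varphi_\rho(z)$ is the average of $\rho^{-d}\sigma\{R_r(z)\}$ over $r\in[\rho,2\rho]^2$.

**Lemma A.5.** *Let $h\in\mathcal T$ and $\Delta\le\min(c_0,h^{2d})$. Then $\int_{K_1}|\sigma*\varphi_\rho|\,dz\le Ch/\rho$ for $h\le\rho\le t_0$.*

*Proof.* Let $m$ be the product measure under which $z$ has Lebesgue measure on $K_1$, $r$ is uniform on $[\rho,2\rho]^2$, and $e_1,e_2$ are the directions of uniform points in the two unit balls. It suffices to show, for each sign, that
$$\int[\pm\sigma\{R_r(z)\}]_+\,dm\le Ch\rho^{d-1}.\tag{A.3}$$

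Fix the sign. For $t\in\mathcal T\cap[h,t_0]$, put
$$z_t=z+\big((r_1\pm3t)e_1,\ (r_2\pm3t)e_2\big)\in K_2.$$
Let $G_t$ be the set of $(z,r,e)$ for which $t$ is the smallest such scale at which both $z$ and $z_t$ are $t$-full. By Lemma A.4, these sets form a partition, and
$$m(G_t)\le C(h/t)^{2d}.\tag{A.4}$$
Indeed, this is trivial for $t=h$. For $t>h$, either $z$ or its translate $z_{t/2}$ is not $(t/2)$-full.

We claim that on $G_t$,
$$\pm\sigma\{R_r(z)\}\le Ct(\rho+t)^{d-1}+W_t,\qquad\text{where }\int_{G_t}W_t^2\,dm\le C(1+t/\rho)^d\Delta.\tag{A.5}$$
If the sign is negative and $t>\rho/6$, take $W_t=0$, since $-\sigma\{R_r(z)\}\le Q\{R_r(z)\}\le C\rho^d$.

Otherwise, let $\tilde z\in B(z,t)$, $\tilde z'\in B(z_t,t)$ and $\tilde R=R(\tilde z,\tilde z')$. For the positive and negative sign respectively, the triangle inequality gives
$$R_r(z)\subseteq\tilde R\subseteq R_{r+(6t,6t)}(z),\qquad R_{r-(6t,6t)}(z)\subseteq\tilde R\subseteq R_r(z).$$
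Since $P$ is nonnegative and $Q$ has a bounded density,
$$\pm\sigma\{R_r(z)\}\le Q\{\tilde R\,\triangle\,R_r(z)\}+|\sigma(\tilde R)|\le Ct(\rho+t)^{d-1}+|\sigma(\tilde R)|.$$

Let $W_t$ be the $P\otimes P$-average of $|\sigma(\tilde R)|$ over $B(z,t)\times B(z_t,t)$. On $G_t$ this product has mass at least $\gamma^2t^{2d}$. The vector $z_t-z$ has density at most $C\rho^{-d}$. So a given pair $(\tilde z,\tilde z')$ lies in the product on a set of $m$-measure at most $Ct^{2d}\rho^{-d}$, and only if $\tilde z\in K_2$ and $|\tilde z-\tilde z'|\le2\rho+5t$. Jensen's inequality, Fubini's theorem and (A.1) now give (A.5).

Finally, $1+t/\rho\le2t/h$. By (A.4), (A.5) and the Cauchy–Schwarz inequality, the left side of (A.3) is at most
$$C\sum_{t\in\mathcal T,\ t\ge h}\big\{h\rho^{d-1}(h/t)^d+h^d(h/t)^{d/2}\big\}\le Ch\rho^{d-1}.\qquad∎$$

It remains to expand a Lipschitz function in the kernels $\varphi_\rho$, in the manner of Calderón's reproducing formula. Let $f$ be as in the definition of $w$. Put $\rho_k=4^{-k}t_0$ and
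$$f_0=f,\qquad f_{k+1}=f_k-f_k*\varphi_{\rho_k}.\tag{A.6}$$
The supports grow by at most $\sum2\rho_k<r_0$, so they stay in $K_1$. We have $f_k=f-f*\psi_k$, where
$$\psi_0=0,\qquad\psi_{k+1}=\varphi_{\rho_k}+\psi_k-\psi_k*\varphi_{\rho_k}.$$
Since $\|\nabla\psi_{k+1}\|_1\le C/\rho_k+2\|\nabla\psi_k\|_1$, induction gives $\|\nabla\psi_k\|_1\le C/\rho_k$. Therefore
$$\|\psi_{k+1}\|_1\le1+C\rho_k\|\nabla\psi_k\|_1\le C.\tag{A.7}$$
So the $f_k$ have uniformly bounded Lipschitz constants, and (A.6) gives $\|f_k\|_\infty\le C\rho_k$.

Let $h$ be as in Lemma A.5, and let $M$ be the first index with $\rho_M<h$. From $f=f_M+\sum_{k<M}f_k*\varphi_{\rho_k}$ we obtain
$$\Big|\int f\,d\sigma\Big|\le2\|f_M\|_\infty+\sum_{k<M}\|f_k\|_\infty\int_{K_1}|\sigma*\varphi_{\rho_k}|\,dz\le Ch\log(2+1/h).$$
If $\Delta=0$, letting $h\to0$ gives $w(P)=0$. For small positive $\Delta$, the smallest admissible $h$ gives
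$$w(P)\le C\Delta^{1/(2d)}\log(2+1/\Delta).\tag{A.8}$$
For the remaining values of $\Delta$, (A.8) holds because $w$ is bounded. In particular $\Delta\ge cw^{4d}$, so $\log(2+1/\Delta)\le C\log(2+1/w)$. Hence $\Delta\ge c\{w/\log(2+1/w)\}^{2d}$, and Lemma A.1 proves case 1. ∎

## Supplementary Material

### S.1 Proofs of cases 2 and 3

Let $p_0,q_0\ge1$, and suppose for now that $P\ge cQ$ on $K_3$. Polar coordinates and (a) give
$$\int_{K_2}\int_{(0,r_0)^2}\sigma\{R_r(z)\}^2\,\frac{dr}{r_1r_2}\,dz\le C\Delta.\tag{S.1}$$
Let $H^m$ denote the $L^2$ Sobolev space of order $m$.

**Lemma S.1.** *Assume (S.1), and let $0<h\le r_0$. Let $f$ be smooth and supported in $K_1$, with $\|f\|_{H^m}\le Ah^{-m}$ for $m=1$ and $m=d+1$. Then $|\int f\,d\sigma|\le CAh^{-D/2}\Delta^{1/2}$.*

*Proof for arbitrary norms.* Define $f_k$ by (A.6). The supports now lie in $K_2$, and $\hat f_k(\xi)=\hat f(\xi)\prod_{j<k}\{1-\hat\varphi(\rho_j\xi)\}$. For $k\ge m$, the product of the first $k-m$ factors is bounded by (A.7), and each remaining factor is at most $C\rho_k|\xi|$ in modulus. Thus $\|f_k\|_2\le C\rho_k^m\|f\|_{H^m}$, and this bound is trivial for $k<m$.

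By (S.1), $\|\sigma*\varphi_{\rho_k}\|_{L^2(K_2)}\le C\rho_k^{-d}\Delta^{1/2}$. Since $f=\sum_kf_k*\varphi_{\rho_k}$ uniformly and $d\ge2$,
$$\Big|\int f\,d\sigma\Big|\le CA\Delta^{1/2}\sum_k\rho_k^{-d}\min\{\rho_k/h,(\rho_k/h)^{d+1}\}\le CAh^{-d}\Delta^{1/2}.$$

*Proof for Euclidean norms.* We localize the averaging over radii used in discrepancy theory by Beck (1987) and Montgomery (1994). In a factor of dimension $k$, the indicator of the ball of radius $r$ has Fourier transform $\beta_r(\xi)=c(r/\|\xi\|)^{k/2}J_{k/2}(r\|\xi\|)$. Put $\tau=r_0/(8d)$. The Bessel asymptotics
$$J_\nu(t)=\{2/(\pi t)\}^{1/2}\cos(t-\nu\pi/2-\pi/4)+O(t^{-3/2})$$
give, for some $c_1>0$,
$$|\beta_r(\xi)|\le\frac{Cr^{(k-1)/2}}{\|\xi\|^{(k+1)/2}},\qquad M(\xi):=\int_{\tau/2}^\tau\beta_r(\xi)^2\,dr=\frac{c_1+O(\|\xi\|^{-1})}{\|\xi\|^{k+1}}.\tag{S.2}$$
Hence $\Theta(\xi)=1-c_1^{-2}\|\xi\|^{2k+2}M(\xi)^2$ satisfies $|\Theta(\xi)|\le C/(1+\|\xi\|)$.

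The operator $(-\nabla^2)^k$ on $\mathbb R^k$ has a fundamental solution proportional to $\|x\|^k$ for odd $k$, and to $\|x\|^k\log\|x\|$ for even $k$. Multiply it by a smooth radial cutoff that equals one near zero. This gives radial Lipschitz functions $\phi_0,\phi_1$, supported in the ball of radius $\tau$, such that
$$1=\hat\phi_0+\|\xi\|^{2k}\hat\phi_1=-\int_0^\tau\{\phi_0'(r)+\|\xi\|^{2k}\phi_1'(r)\}\beta_r\,dr.$$
For $0<r<\tau$, define
$$\alpha_r=I(r>\tau/2)\,c_1^{-2}\|\xi\|^{2k+2}M\beta_r\sum_{j=0}^{2k-1}\Theta^j-\Theta^{2k}\{\phi_0'(r)+\|\xi\|^{2k}\phi_1'(r)\}.$$
Then
$$\int_0^\tau\alpha_r\beta_r\,dr=(1-\Theta^{2k})+\Theta^{2k}=1,\qquad|\alpha_r(\xi)|\le C(1+\|\xi\|)^{(k+1)/2}.$$
The inverse transforms of $M$ and $\Theta$ are supported in balls of radii $2\tau$ and $4\tau$. So $\alpha_r$ is the transform of a distribution supported in the ball of radius $8k\tau\le r_0$.

Carry out this construction in each factor, and define $F_r$ by $\hat F_r(\xi,\zeta)=\hat f(\xi,\zeta)\alpha_{r_1}(\xi)\alpha_{r_2}(\zeta)$. Then $F_r$ is supported in $K_2$, and by interpolation
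$$\|F_r\|_2\le C\|f\|_{H^{(d+2)/2}}\le CAh^{-(d+2)/2}.$$
Comparing Fourier transforms gives $f=\int_{(0,\tau)^2}F_r*I_{R_r(0)}\,dr$. Therefore
$$\int f\,d\sigma=\int_{(0,\tau)^2}\int_{K_2}F_r(z)\,\sigma\{R_r(z)\}\,dz\,dr,$$
and the Cauchy–Schwarz inequality with (S.1) finishes the proof. ∎

Let $\chi$ be smooth, even and supported in $B(0,1)$, with integral one and vanishing moments of orders $1,\ldots,\lceil s\rceil$. In case 2, take $s=1$. Put $\chi_h=h^{-d}\chi(\cdot/h)$.

In case 2, (S.1) holds by assumption. For $f$ as in the definition of $w$, we have $\|f-f*\chi_h\|_\infty\le Ch$, and Lemma S.1 applies to $f*\chi_h$ with $A=Ch$. Thus
$$w\le Ch+Ch^{1-D/2}\Delta^{1/2}.$$
Taking $h$ to be a small multiple of $w$ gives $\Delta\ge cw^D$.

In case 3, we show that $\Delta\ge c\varepsilon^{2+D/s}$. Since $\varepsilon$ is bounded, we may assume that $\Delta$ is smaller than a fixed constant. If $|g(z)|>L^{-2}/2$ at some $z\in K_3$, then the Hölder bound gives a bump $f$ of fixed size at $z$ with $\int f\,d\sigma\ge c$. For small $\Delta$, this contradicts (A.8) applied with $K_4$ in place of $K$. So $P\ge Q/2$ on $K_3$, and (S.1) holds.

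Apply Lemma S.1 to $f=(gI_K)*\chi_h$, with $A=C\varepsilon$. Since $|g-g*\chi_h|\le Ch^s$ on $K$,
$$\varepsilon^2-C\varepsilon h^s\le\int_Kg\,(g*\chi_h)\,dz=\int f\,d\sigma\le C\varepsilon h^{-D/2}\Delta^{1/2}.$$
Taking $h$ to be a small multiple of $\varepsilon^{1/s}$ gives the required bound. Lemma A.1 now proves both cases. ∎

### S.2 The test under weak alternatives

Define $\kappa^*$ and $\Delta^*$ in the same way as $\kappa$ and $\Delta$, with denominator $a(1-a)b(1-b)$. The limit in the next proof is a mixture of chi-squares, as for the bounded weights treated by Chen and Dubey (2024). The use of two independent permutations is due to Hoeffding (1952).

**Lemma S.2.** *Let $P_N=g_NQ$ have fixed absolutely continuous marginals. Suppose that $1/L\le g_N\le L$, and that $g_N\to1$ in the weak-star topology of $L^\infty(Q)$. If $N\Delta^*(P_N)$ is bounded, the test is not consistent along $P_N$. If $N\Delta^*(P_N)\to0$, then $\hat p_N$ converges in law to the uniform distribution. Both statements also hold along subsequences.*

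*Proof.* For $\omega=(z,z')$, let $u_\omega(X)$ and $v_\omega(Y)$ be the indicators of the two balls, standardized to mean zero and variance one. Under $Q$, the map $\omega\mapsto u_\omega(X)v_\omega(Y)$ is a centred random element of $L^2(Q\otimes Q)$ whose squared norm has mean one. Let $G$ be a centred Gaussian element with the same covariance, and put
$$\Gamma=\int G_\omega^2\,d(Q\otimes Q),\qquad\Gamma_M=\int(G_\omega^2\wedge M)\,d(Q\otimes Q).$$
The variable $\Gamma$ is a sum of independent $\chi_1^2$ variables with nonnegative weights of total one. Its distribution function $F$ is therefore continuous and everywhere less than one. Let $\bar T$ and $\bar T_M$ be the averages over pairs of $S(i,j)$ and $S(i,j)\wedge M$.

*The permutation distribution.* Let $\pi,\pi'$ be independent uniform permutations, and expand $E\{(\bar T_M^\pi)^k(\bar T_M^{\pi'})^l\}$. Up to $o(1)$, we may assume that the $2k+2l$ indices and their images are all distinct. The corresponding pairs $\omega_1,\ldots,\omega_{k+l}$ are then independent with law $Q\otimes Q$. Given these pairs, the sample means and covariances of the $u_{\omega_i}$, and of the $v_{\omega_i}$, converge in probability to their population values.

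By Hoeffding (1951), for uniformly bounded arrays $c_N$, the centred sum $N^{-1/2}\sum_ic_N\{i,\pi(i)\}$ is asymptotically normal whenever its variance converges. Apply this to linear combinations, conditionally on the data and on the finitely many images already fixed. The signed square roots of the statistics $S$ are then jointly asymptotically normal with the covariance of $G$, independently for $\pi$ and $\pi'$. So the mixed moment tends to $E(\Gamma_M^k)E(\Gamma_M^l)$.

Since $E(S^\pi)\le n/(n-1)$,
$$\limsup_NE(\bar T^\pi-\bar T_M^\pi)\le1-E(\chi_1^2\wedge M),\tag{S.3}$$
which tends to zero as $M\to\infty$. Thus $(\bar T^\pi,\bar T^{\pi'})$ converges in law to two independent copies of $\Gamma$. The permutation distribution function at $t$ consequently has mean tending to $F(t)$ and variance tending to zero. By continuity of $F$ the convergence is uniform in probability, so
$$\hat p_N=1-F(\bar T)+o_P(1).\tag{S.4}$$

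*The observed statistic.* Condition on $\omega=(Z_i,Z_j)$, and let bars denote means over the other $n$ points. Then $S=\Lambda\Xi^2$, where
$$\Xi=n^{1/2}(\overline{uv}-\bar u\bar v),\qquad\Lambda=\frac{a(1-a)}{\hat a(1-\hat a)}\cdot\frac{b(1-b)}{\hat b(1-\hat b)}.$$
Here $\hat a,\hat b$ are the sample proportions, and $\Lambda=0$ for a degenerate table. Direct expansion gives
$$E(n\,\overline{uv}^{\,2})\le E(u^2v^2)+n\kappa^*,\qquad E(n\bar u^2\bar v^2)\le(L+3)/n.$$
Moreover $E(u^2v^2)\le L$, and $E(u^2v^2)\to1$ for almost every $\omega$, by weak-star convergence.

If $a\in[n^{-4/5},1-n^{-4/5}]$, Bernstein's inequality shows that the first factor of $\Lambda$ is $1+O(n^{-1/20})$, outside an event of probability at most $C\exp(-cn^{1/10})$. That event is negligible because $S\le n$. For other values of $a$, the factor is at most $2n^{1/5}$ on nondegenerate tables. The same holds for $b$.

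Both $a$ and $b$ are uniformly distributed, so one of them falls outside this interval with probability at most $4n^{-4/5}$. In that event $\kappa^*\le Cn^{-4/5}$, since $|\sigma(R)|\le L\min(a,1-a)\min(b,1-b)$. Such $\omega$ therefore contribute $O(n^{-4/5}n^{2/5}n^{1/5})=o(1)$ to $E(S)$. Altogether, when $N\Delta^*$ is bounded,
$$E(\bar T)\le1+N\Delta^*+o(1).\tag{S.5}$$
So $\bar T$ is tight. By (S.4), $\hat p_N$ does not tend to zero in probability.

Now let $N\Delta^*\to0$. Then $n\kappa^*\to0$ in $Q\otimes Q$-measure. Given $k$ pairs $\omega_1,\ldots,\omega_k$ with disjoint indices, apply the multivariate central limit theorem to the remaining observations. It shows that the conditional mean of $\prod_i(S_i\wedge M)$ converges in $Q^{\otimes2k}$-measure to $E\prod_i(G_{\omega_i}^2\wedge M)$. The joint density $g_N^{\otimes2k}$ of the pairs is bounded and tends weak-star to one. Hence $E(\bar T_M^k)\to E(\Gamma_M^k)$.

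By (S.5), the truncation can be removed as in (S.3). Thus $\bar T\to\Gamma$ in law, and (S.4) completes the proof. ∎

### S.3 Proofs of Theorems 2.2 and 2.3

In both theorems the marginals are carried by $U$ and $V$, the measure $\sigma$ is carried by $K$, and $P\le LQ$.

Suppose $\sigma(R)\ne0$. Since $\sigma$ has zero marginals, the $X$-ball of $R$ cannot contain the projection of $K$. Being convex, it misses a half-space whose boundary passes through a point of that projection. Hence $1-a\ge c$, and likewise $1-b\ge c$. By convexity of $U$ and $V$, also $a\ge cr_1^p$ and $b\ge cr_2^q$, where $r_1,r_2$ are the radii. Polar coordinates give
$$\Delta\le\Delta^*\le C\int_{U\times V}\int_{(0,\bar r)^2}\sigma\{R_r(z)\}^2\,\frac{dr}{r_1r_2}\,dz,\tag{S.6}$$
where $\bar r$ is the diameter of $U\times V$.

*Proof of Theorem 2.2.* Let $\psi$ be a nonzero smooth function, compactly supported in $(0,1)$, with integral zero and $|\psi|\le1$. Let $1/(2h)$ be an integer, and divide $[1/4,3/4]^p$ into cubes of side $h$. On the cube with lower corner $x^0$, put
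$$u(x)=\pm\prod_{i=1}^p\psi\{(x_i-x_i^0)/h\},$$
with one sign for each cube. Put $u=0$ elsewhere, and define $v(y)$ in the same way.

Let $P$ have density $1+\theta u(x)v(y)$, where $0<\theta\le1/2$. Its marginals are uniform and $P(K)=2^{-d}$. The test function $chuv$ shows that $w(P)\ge c\theta h$. Also $\varepsilon(P)=c\theta$, and $\theta uv$ has Hölder norm at most $C\theta h^{-s}$. By (S.6),
$$\Delta^*\le C\theta^2\mathcal J(u)\mathcal J(v),\qquad\mathcal J(u)=\int_U\int_0^{\bar r}\Big(\int_{\|x'-x\|\le r}u(x')\,dx'\Big)^2\frac{dr}r\,dx.$$

For the maximum norm, take all signs positive. The inner integral factors into $p$ one-dimensional integrals, each at most $2\min(r,h)$ in modulus. Hence $\mathcal J(u)\le Ch^{2p}\log(1/h)$.

For an arbitrary norm, take independent symmetric signs, in the spirit of jittered sampling in discrepancy theory. For $r\le h$, the squared inner integral is at most $Cr^{2p}$. For $r>h$, only the $O\{(r/h)^{p-1}\}$ cubes that meet the sphere contribute, so its expectation is at most $Ch^{p+1}r^{p-1}$. Some choice of signs therefore gives $\mathcal J(u)\le Ch^{p+1}$ if $p\ge2$, and $\mathcal J(u)\le Ch^2\log(1/h)$ if $p=1$.

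In both cases,
$$\Delta^*\le C\theta^2h^{D'}\{\log(1/h)\}^j.$$
We may assume that $\delta_N\ge1/N$. For the first assertion, take $\theta=1/2$ and let $h$ be a sufficiently large bounded multiple of $\delta_N$. For the second, take $\theta=h^s$ and let $h$ be a sufficiently large bounded multiple of $\delta_N^{1/s}$. The required separation holds, and $N\Delta^*\to0$. The densities tend weak-star to one, since $uv$ integrates to zero on each small cube. Lemma S.2 finishes the proof. ∎

*Proof of Theorem 2.3.* We first show that
$$c\mathcal V^2\le\Delta\le\Delta^*\le C\mathcal V^2.\tag{S.7}$$
The function $z\mapsto\sigma\{R_r(z)\}$ has Fourier transform $\hat\sigma(\xi,\zeta)\beta_{r_1}(\xi)\beta_{r_2}(\zeta)$. The upper bound follows from (S.6), Plancherel's theorem and (S.2), because $r^{p-2}$ and $r^{q-2}$ are integrable at zero.

For the lower bound, (S.1) holds, and its integrand vanishes for $z\notin K_2$. The function $M$ in (S.2) is continuous and positive, so $M(\xi)\ge c(1+\|\xi\|)^{-k-1}$. Plancherel's theorem gives
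$$\Delta\ge c\iint\frac{|\hat\sigma(\xi,\zeta)|^2}{(1+\|\xi\|)^{p+1}(1+\|\zeta\|)^{q+1}}\,d\xi\,d\zeta.$$

It remains to treat low frequencies. Let $\lambda$ be a complex measure on $U$ of total mass zero, and let $\chi_0$ be a smooth compactly supported function equal to one on $U$. Then $\hat\lambda(\xi)=\int\chi_0(x)(e^{-i\xi\cdot x}-1)\,d\lambda$. For $\|\xi\|\le1$, the integrand has $H^{(p+1)/2}$ norm at most $C\|\xi\|$. By duality, and since $\|\xi\|^{1-p}$ is integrable near zero,
$$\int\frac{|\hat\lambda(\xi)|^2}{\|\xi\|^{p+1}}\,d\xi\le C\int\frac{|\hat\lambda(\xi)|^2}{(1+\|\xi\|)^{p+1}}\,d\xi.$$
As $\sigma$ has zero marginals, this applies to $\hat\sigma$ in each variable with the other fixed. That proves (S.7).

If $N\mathcal V^2(P_N)\to\infty$, Lemma A.1 gives consistency. Otherwise $N\Delta^*$ is bounded along a subsequence, on which $\mathcal V^2(P_N)\to0$. By Fatou's lemma, every weak-star limit point of $g_N$ along this subsequence has zero distance covariance, and so equals one. Lemma S.2 now gives the remaining assertions. ∎

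## References

Albert, M., Laurent, B., Marrel, A. and Meynaoui, A. (2022). Adaptive test of independence based on HSIC measures. *Ann. Statist.* 50, 858–879.

Avellaneda, M. and Lin, F.-H. (1987). Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40, 803–847.

Banerjee, B. and Ghosh, A. K. (2022). On high dimensional behaviour of some two-sample tests based on ball divergence. arXiv:2212.08566.

Beck, J. (1987). Irregularities of distribution. I. *Acta Math.* 159, 1–49.

Chen, Y. and Dubey, P. (2024). DiPMInd: Distance profile based mutual independence testing for random objects. arXiv:2412.06766.

Erdős, P. and Szekeres, G. (1935). A combinatorial problem in geometry. *Compositio Math.* 2, 463–470.

Gerber, P. R., Jiang, T., Polyanskiy, Y. and Sun, R. (2023). Density estimation using the perceptron. arXiv:2312.17701.

Heller, R., Heller, Y. and Gorfine, M. (2013). A consistent multivariate test of association based on ranks of distances. *Biometrika* 100, 503–510. arXiv:1201.3522.

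Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist.* 22, 558–566.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.

Montgomery, H. L. (1994). *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society.

Pan, W., Wang, X., Zhang, H., Zhu, H. and Zhu, J. (2020). Ball covariance: A generic measure of dependence in Banach space. *J. Amer. Statist. Assoc.* 115, 307–317.

Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769–2794.

Wang, X., Zhu, J., Pan, W., Zhu, J. and Zhang, H. (2024). Nonparametric statistical inference via metric distribution function in metric spaces. *J. Amer. Statist. Assoc.* arXiv:2107.07317.

Yanagimoto, T. (1970). On measures of association and a related problem. *Ann. Inst. Statist. Math.* 22, 57–63.

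Zhou, H. and Müller, H.-G. (2025). Association and independence test for random objects. arXiv:2505.01983.
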